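\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{caption}
\title{Flocking Time and Graph Volume without Eigenvalues:\\ A Short Proof for Nonlinear Cucker--Smale Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study simplifies the proof of the time--volume trade-off of Song and Park for the Cucker--Smale model with $p$-Laplacian coupling, $p\in(1,2)$, on a dynamic network. The trade-off follows from the energy identity and one application of H\"older's inequality, which separates the graph from the velocities. Finiteness of the flocking time, on which the trade-off relies, is proved in full by following a single path in the graph. Neither argument uses a Laplacian matrix, an eigenvalue, or an earlier flocking theorem. All the original constants are recovered, and for $N$ agents the factor $N^{p}$ in the upper bound improves to $N^{3p/2-1}$. Two examples show that the trade-off constant and the new exponent are optimal.
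\end{abstract}

\section*{I. Introduction}

A group of moving agents can reach a common velocity when each member steers toward its neighbors. In the Cucker--Smale (C-S) model [1], the steering is linear in the velocity differences, and agreement is reached only in the limit. Nonlinear couplings were studied by Ha, Ha, and Kim [2] and by Kim and Park [3]. With a sublinear coupling, agreement can occur at a finite time, and one may ask how many links are needed to meet a given deadline.

Song and Park [4] addressed this question for graphs that change in time and remain connected. Their main result, [4, Theorem 3.2], says that flocking cannot occur until the time integral of a power of the graph volume reaches an explicit threshold. The proof passes from the energy identity through a comparison of norms, Jensen's inequality, and a Rayleigh quotient bound for the largest Laplacian eigenvalue. It also invokes [4, Theorem 3.1], an upper bound on the flocking time. That theorem is obtained by adapting an estimate of the second eigenvalue from [5] and then referring to the analysis of [3]. We know of no other proof of these two statements.

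Related results have different scopes. Xiao and Wang [6] treated first-order consensus on switching connected graphs, also through the second eigenvalue. Ha, Wang, and Zeng [7] used Dini derivatives of velocity diameters for networks whose weights depend only on the sender, a class that does not include general connected graphs. Bungert and Burger [8] estimated extinction times for homogeneous gradient flows with a fixed energy.

This study makes two contributions. First, we replace the three estimates behind the trade-off by one. Jensen's inequality, as used in [4], leaves the adjacency matrix inside a quadratic form, which must then be bounded. We apply H\"older's inequality over all pairs of agents, adjacent or not, and put the adjacency matrix in one factor only. Both factors can then be evaluated exactly. Second, we prove the upper bound by estimating the $p$-dissipation directly along one path. This removes the second eigenvalue and improves the dependence on the number of agents.

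The tools themselves are known. The energy identity is the one used in [4], and its form (3.4) is the time-dependent analogue of [8, Proposition 2.3]. Path arguments are standard for Poincar\'e inequalities; see [5, Lemma 1.9] and, for general $p$, [9]. The bound on the spatial spread follows the idea of Ha and Liu [10], a sublinear version of which appears in [7]. These references are given for credit, and no result from them is assumed.

Section II fixes the notation, and Section III contains the proofs. Section IV tests the bounds on two graphs, and Section V compares the argument with the original one.

\section*{II. Background}

\subsection*{A. Velocity Fluctuations}

There are $N\ge2$ agents, with positions $x_i\in\mathbb R^d$ and velocities $v_i=(v_i^1,\dots,v_i^d)\in\mathbb R^d$. We write $\|u\|_q^q=\sum_k|u^k|^q$ and set
\[
\widehat v_i=v_i-\frac1N\sum_jv_j,\qquad
V=\|\widehat v\|_2=\Big(\sum_i\|\widehat v_i\|_2^2\Big)^{1/2},\qquad V_0=V(0).
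\]
Sums over $i,j$ run over all ordered pairs. Since $\sum_i\widehat v_i=0$, expanding the squares gives
\begin{equation*}
\sum_{i,j}\|v_j-v_i\|_2^2=2NV^2.\tag{2.1}
\end{equation*}

\subsection*{B. Dynamic Graphs and Communication Weights}

The network $\mathcal G(t)$ is a simple undirected graph on the agents. Its adjacency entries $A_{ij}(t)=A_{ji}(t)\in\{0,1\}$ are measurable in $t$, and its volume is $\operatorname{vol}(\mathcal G(t))=\sum_{i,j}A_{ij}(t)$. For $\beta>0$, let
\[
\psi_{ij}=\big(1+\|x_j-x_i\|_2^2\big)^{-\beta/2}\in(0,1],\qquad
\psi_{\min}=\min_{i,j}\psi_{ij}.
\]

\section*{III. Flocking Time on a Dynamic Network}

Fix $p\in(1,2)$. The model of [4] is
\begin{equation*}
(x_i^k)'=v_i^k,\tag{3.1}
\end{equation*}
\begin{equation*}
(v_i^k)'=\sum_{j}A_{ij}\psi_{ij}\,|v_j^k-v_i^k|^{p-2}(v_j^k-v_i^k),\tag{3.2}
\end{equation*}
where $|s|^{p-2}s$ means $0$ at $s=0$. We consider any locally absolutely continuous solution on $[0,\infty)$, with derivatives understood almost everywhere.

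Because $\sum_i\widehat v_i=0$, we have $(V^2)'=2\sum_i\widehat v_i\cdot v_i'$. Substituting (3.2) and pairing the terms $(i,j)$ and $(j,i)$ gives the energy identity
\begin{equation*}
(V^2)'=-D,\qquad D:=\sum_{i,j,k}A_{ij}\psi_{ij}\,|v_j^k-v_i^k|^p.\tag{3.3}
\end{equation*}
Thus $V$ is nonincreasing and stays zero once it vanishes. We exclude the trivial case $V_0=0$ and define the flocking time $T_f=\inf\{t:V(t)=0\}\in(0,\infty]$. For $t<T_f$, the function $V$ is bounded away from zero on $[0,t]$, and $D/V^p=-2V^{1-p}V'$ there. Hence
\begin{equation*}
\int_0^t\frac{D}{V^p}\,ds=\frac{2}{2-p}\big(V_0^{2-p}-V(t)^{2-p}\big).\tag{3.4}
\end{equation*}
Theorem 3.1 comes from a lower bound on this integrand, and Theorem 3.2 from an upper bound. They are numbered as in [4].

\medskip\noindent\textbf{Theorem 3.1} (\emph{Upper Bound on Flocking Time}). Let $\beta\in(0,1]$, let every $\mathcal G(t)$ be connected, and take any $M\ge N^{3p/2-1}$. Then
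\[
T_f\le T^*:=\frac{2MV_0^{2-p}}{(2-p)C_*},
\]
where
\[
C_*=\begin{cases}
\Big(\psi_{\min}(0)^{\frac{\beta-1}{\beta}}+\frac{2\sqrt2(1-\beta)M}{3-p}V_0^{3-p}\Big)^{-\frac{\beta}{1-\beta}}&\text{if }0<\beta<1,\\[1ex]
\psi_{\min}(0)\exp\Big(-\frac{2\sqrt2M}{3-p}V_0^{3-p}\Big)&\text{if }\beta=1.
\end{cases}
\]
The choice $M=N^p$, allowed because $p<2$, gives [4, Theorem 3.1].

\medskip\noindent\emph{Proof.} Let $t<T_f$. Choose two agents whose velocity difference has the largest Euclidean norm $\delta$, and join them by a simple path $i_0,\dots,i_\ell$ in $\mathcal G(t)$, so that $\ell<N$. By (2.1), $V\le\sqrt N\delta$. The triangle inequality, $\|\cdot\|_2\le\|\cdot\|_p$, and H\"older's inequality give
\begin{equation*}
V^p\le N^{p/2}\delta^p\le N^{p/2}N^{p-1}\sum_{r=1}^{\ell}\|v_{i_r}-v_{i_{r-1}}\|_p^p\le\frac{MD}{\psi_{\min}}.\tag{3.5}
\end{equation*}
For $i\ne j$, the quantity $\psi_{ij}^{-1/\beta}=(1+\|x_j-x_i\|_2^2)^{1/2}$ grows at rate at most $\|\widehat v_i\|_2+\|\widehat v_j\|_2\le\sqrt2V$. It therefore never exceeds
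\[
R(t):=\psi_{\min}(0)^{-1/\beta}+\sqrt2\int_0^tV\,ds.
\]
Together with (3.5), this yields $R^{-\beta}\le\psi_{\min}\le-2MV^{1-p}V'$. Multiply by $R'=\sqrt2V$ and integrate:
\[
\int_{R(0)}^{R(t)}r^{-\beta}\,dr\le\frac{2\sqrt2M}{3-p}V_0^{3-p}.
\]
Evaluating the left side shows that this is exactly the inequality $R(t)^{-\beta}\ge C_*$. Hence $C_*\le\psi_{\min}\le MD/V^p$ on $[0,T_f)$, and (3.4) gives $t\le T^*$ for every $t<T_f$. $\blacksquare$

\medskip\noindent\textbf{Theorem 3.2} (\emph{Time--Volume Trade-off}). Suppose that $T_f<\infty$, which holds in particular when $\beta\in(0,1]$ and every $\mathcal G(t)$ is connected. Then there is a time $T_*$ with $0<T_*\le T_f$ and
\begin{equation*}
\int_0^{T_*}\operatorname{vol}(\mathcal G(s))^{1-p/2}\,ds=\frac{2V_0^{2-p}}{(2-p)\,d^{1-p/2}(2N)^{p/2}}.\tag{3.6}
\end{equation*}

\noindent\emph{Proof.} Use $\psi_{ij}\le1$ and apply H\"older's inequality over all triples $(i,j,k)$:
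\[
D\le\Big(\sum_{i,j,k}A_{ij}^{\frac2{2-p}}\Big)^{1-\frac p2}\Big(\sum_{i,j,k}|v_j^k-v_i^k|^2\Big)^{\frac p2}
=\big(d\operatorname{vol}(\mathcal G)\big)^{1-\frac p2}(2N)^{\frac p2}V^p,
\]
where the equality uses $A_{ij}\in\{0,1\}$ and (2.1). Insert this in (3.4) and let $t\uparrow T_f$. It follows that $\int_0^{T_f}\operatorname{vol}(\mathcal G(s))^{1-p/2}ds$ is at least the right side of (3.6), and the intermediate value theorem supplies $T_*$. $\blacksquare$

\medskip\noindent\textbf{Remark 3.3} (\emph{Scope of the Statements}).

(i) Spatial cohesion: Relative positions are constant after $T_f$. The group therefore has bounded diameter, as the usual definition of flocking requires.

(ii) Connectivity: In Theorem 3.2, connectivity serves only to guarantee $T_f<\infty$. It also makes the integrand in (3.6) positive, so that $T_*$ is unique.

(iii) Weighted graphs: The proof of Theorem 3.2 applies to symmetric weights $A_{ij}\in[0,1]$, since then $A_{ij}^{2/(2-p)}\le A_{ij}$. For arbitrary bounded nonnegative symmetric weights, it applies with $\sum_{i,j}A_{ij}^{2/(2-p)}$ in place of the volume.

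\section*{IV. Examples and Sharpness}

The following examples are not needed for the proofs. In both, $\beta\in(0,1]$, the graph is fixed, all agents start at the origin, and $V_0$ is proportional to a parameter $\varepsilon>0$. For fixed $N$ and $M$, we then have $C_*\to1$ as $\varepsilon\to0$.

\subsection*{A. Complete Bipartite Graphs}

Let $\mathcal G$ be any complete bipartite graph on the $N$ agents, and let $e=(1,\dots,1)\in\mathbb R^d$. Give one part the initial velocity $\varepsilon e$ and leave the other at rest. By (2.1), $2NV_0^2=d\operatorname{vol}(\mathcal G)\varepsilon^2$, so (3.6) gives
\[
T_*=\frac{\varepsilon^{2-p}}{(2-p)N}.
\]
Consider a solution in which each part moves as a single point. Before $T_f$, the relative velocity $ue$ obeys $u'=-N\psi_{\min}u^{p-1}$ with $u(0)=\varepsilon$. The proof of Theorem 3.1 shows that $\psi_{\min}\ge C_*$, so
\[
T_*\le T_f\le T_*/C_*.
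\]
Thus $T_f/T_*\to1$ as $\varepsilon\to0$, and the constant in (3.6) cannot be increased for any $N$, $d$, or $p$.

\subsection*{B. Paths}

Let $d=1$, let $\mathcal G$ be the path $1,2,\dots,N$, and take $v_i(0)=\varepsilon i$. Then $V_0^2=\varepsilon^2N(N^2-1)/12\ge\varepsilon^2N^3/16$. Put $w_i=v_{i+1}-v_i$ and $F(t)=\sum_i\widehat v_i(0)v_i(t)$. We have
\[
F(0)=V_0^2,\qquad F(T_f)=0,\qquad F'=-\varepsilon\sum_{i<N}\psi_{i,i+1}|w_i|^{p-2}w_i.
\]
H\"older's inequality and (3.3) give
\[
V_0^2\le\varepsilon(NT_f)^{1/p}\Big(\int_0^{T_f}D\,ds\Big)^{1-1/p}=\varepsilon(NT_f)^{1/p}V_0^{2-2/p}.
\]
Consequently,
\[
T_f\ge\frac{V_0^2}{\varepsilon^pN}\ge4^{-p}N^{3p/2-1}V_0^{2-p}.
\]
Letting $\varepsilon\to0$, we see that the conclusion of Theorem 3.1 can hold for all initial data only if $M\ge\frac{2-p}{2}\,4^{-p}N^{3p/2-1}$. The exponent $3p/2-1$ is therefore optimal.

\section*{V. Conclusion and Discussion}

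Both theorems of [4] have been derived, with their explicit constants, from the identities (2.1) and (3.3) and elementary inequalities. The energy identity and its integration are common to the two treatments. Table I lists the steps that differ.

\begin{table}[ht]
\centering
\caption*{Table I. Ingredients of the two proofs}
\begin{tabular}{p{0.2\linewidth}p{0.4\linewidth}p{0.29\linewidth}}
\toprule
Step & Song and Park [4] & This study\\
\midrule
Upper bound on $D$ & Norm comparison, Jensen's inequality, Rayleigh quotient, and the cited bound $\lambda_N\le N$ & One H\"older inequality and the identity (2.1)\\[0.5ex]
Lower bound on $D$ & Estimate of $\lambda_2$ adapted from [5], followed by the argument of [3] & One path, in (3.5)\\[0.5ex]
Spatial spread & Referred to [3] & One integration\\[0.5ex]
Factor in $T^*$, $C_*$ & $N^p$ & $N^{3p/2-1}$\\
\bottomrule
\end{tabular}
\end{table}

The proofs use just two facts about the network: the number of its edges, and the existence of a path between the two agents whose velocities differ most. The bound $\lambda_N\le N$ in [4] is itself a consequence of (2.1), which explains why the direct argument reaches the same trade-off constant. By Section IV, a larger constant or a smaller exponent would require further assumptions on the graphs or the initial data.

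\section*{References}

\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}
\item F. Cucker and S. Smale, ``Emergent behavior in flocks,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, no.~5, pp.~852--862, 2007.
\item S.-Y. Ha, T. Ha, and J.-H. Kim, ``Emergent behavior of a Cucker--Smale type particle model with nonlinear velocity couplings,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~7, pp.~1679--1683, 2010.
\item J.-H. Kim and J.-H. Park, ``Complete characterization of flocking versus nonflocking of Cucker--Smale model with nonlinear velocity couplings,'' \emph{Chaos, Solitons \& Fractals}, vol.~134, 109714, 2020.
\item S. Song and J.-H. Park, ``Flocking time and graph volume in nonlinear Cucker--Smale models with dynamic networks,'' \emph{Journal of Information and Communication Convergence Engineering}, vol.~24, no.~2, pp.~155--164, 2026. arXiv:2611.22204.
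\item F. R. K. Chung, \emph{Spectral Graph Theory}, CBMS Regional Conference Series in Mathematics, vol.~92, American Mathematical Society, 1997.
\item F. Xiao and L. Wang, ``State agreement in finite time,'' arXiv:math/0612675, 2006.
\item S.-Y. Ha, X. Wang, and F. Zeng, ``Finite-time flocking of an infinite Cucker--Smale type particle model with nonlinear velocity couplings,'' arXiv:2602.11555, 2026.
\item L. Bungert and M. Burger, ``Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type,'' arXiv:1906.09856, 2019.
\item M. Levi, F. Santagati, A. Tabacco, and M. Vallarino, ``Poincar\'e inequalities on graphs,'' arXiv:2203.12530, 2022.
\item S.-Y. Ha and J.-G. Liu, ``A simple proof of the Cucker--Smale flocking dynamics and mean-field limit,'' \emph{Communications in Mathematical Sciences}, vol.~7, no.~2, pp.~297--325, 2009.
\end{enumerate}

\end{document}
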